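# Nearly Tight Convergence Bounds for Type-Composition Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A potential function bounds the time that selfish players need to reach an equilibrium, but it does not reveal whether that bound is the truth. We study this question for Type-Composition Games, in which $n$ players of $q$ types care about the fraction of same-type players on their action. Alimi et al. recently used an entropy potential to show that every sequence of improving moves has length $O(n^3\log q)$.

We prove that this is optimal up to polylogarithmic factors for every $2\le q\le n/2$: there are games in which a suitably ordered sequence of improving moves has length $n^3/\log^{O(1)}n$. This holds for diversity-seeking and for homophilic players, without restrictions on the action sets. It determines the worst-case convergence exponent of the Bakers and Millers Game. For homophilic resource selection with two types, we find a threshold: the worst case is nearly cubic for every fixed tolerance $\tau>1/2$, but $O(n^2)$ for $\tau\le 1/2$. We also give a randomized algorithm for finding a pure Nash equilibrium whose expected running time improves the previous bound by a factor of at least $n$.

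## 1 Introduction

An equilibrium is a convincing prediction for a strategic game only if the players can reach it. The simplest way for them to try is *improving response dynamics* (IRD): as long as some player benefits from changing their action, one such player does so. If this process stops, it stops in a *pure Nash equilibrium* (PNE). By a theorem of Monderer and Shapley [15], it always stops in a finite game exactly if the game has a generalized ordinal potential function.

A potential also bounds the number of moves, by its range divided by its smallest possible change. Such a bound can be far from tight. To attain it, the dynamics must traverse much of the range while making very little progress in a typical step.

In this paper, we consider the *Type-Composition Games* of Alimi et al. [1]. Their entropy potential has range $O(n\log q)$, and every improving move changes it by $\Omega(1/n^2)$. Changes this small require two heavily used actions with almost identical type fractions, so one might expect them to be rare. We show that the average change can be nearly this small over nearly the whole range. Hence, no other potential or analysis can lower the exponent $3$.

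### 1.1 Related Work

Alimi et al. [1] proved that IRD in Type-Composition Games stop after $O(n^3\log q)$ moves. They deduced that a PNE can be computed in $O(n^4|\mathcal A|\log q)$ time, where $\mathcal A$ is the set of actions. We are not aware of better bounds, or of a previously stated superlinear lower bound for these games.

The model contains two earlier games. The *Bakers and Millers Game* is due to Aziz et al. [3], and Krogmann et al. [14] studied it with location restrictions. *Resource Selection Games with Homophilic Agents* are due to Gadea Harder et al. [9], who proved that IRD converge for tolerance $\tau\le 1/2$. For singleton congestion games, Ieong et al. [13] obtained polynomial convergence by replacing costs with their ranks. We adapt this idea in Section 4.2.

Closest to our method is the work of Alimi et al. [2] on Bakers and Millers with participation costs. They describe moves by *templates* between location states, and use Gordan's lemma to obtain either an additive potential or an improving cycle. Linear programming duality also links ranking functions to the termination time of vector addition systems, as shown by Brázdil et al. [6]. Our Lemma 1 is a quantitative version of this approach. It keeps the game small by means of the Steinitz lemma, which Eisenbrand and Weismantel [7] used similarly in integer programming.

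The main part of our proof shows that a few constraints already force every additive potential to be about as flat as the entropy potential on a very short interval. This is similar in spirit to the theorem of Erdős [8] that monotone additive arithmetic functions are multiples of the logarithm, although we do not use that theorem.

### 1.2 Our Contribution

As our main result, we determine the maximum length of an improvement path up to polylogarithmic factors. For all $2\le q\le n/2$, it lies between $\Omega(n^3/\log^{163}n)$ and the bound $O(n^3\log q)$ of [1] (Theorem 1). Our games have polylogarithmically many actions, all available to everyone. We did not optimize the exponent of the logarithm. Like the upper bound, our result concerns arbitrary improving moves, which need not be best responses.

Next, we show that a PNE of any Type-Composition Game can be found in expected time $O(n^3\Delta\log q)$, where $\Delta\le|\mathcal A|$ is the size of the largest action set (Theorem 2).

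Finally, we turn to the two earlier games. The lower bound holds for Bakers and Millers, and for homophilic resource selection with any fixed $\tau>1/2$. For two types and $\tau\le1/2$, we instead improve the upper bound from $O(n^3)$ to $O(n^2)$ (Theorem 3).

## 2 Type-Composition Games

**Players and Actions.** There are $n$ players. Player $i$ has a type $t(i)\in\{1,\dots,q\}$, where $q\ge2$, and a finite action set $A_i$. Let $\mathcal A=\bigcup_iA_i$ and $\Delta=\max_i|A_i|$. In a profile $\mathbf s=(s_1,\dots,s_n)$, let $n_a$ be the number of players on action $a$, and let $n_a^t$ be the number of those with type $t$.

**Utilities and Equilibria.** The *share* of player $i$ is $\sigma_i(\mathbf s)=n_{s_i}^{t(i)}/n_{s_i}$. The two utility functions of [1] are $1/\sigma_i$ and $1/\sigma_i-1$. Thus, in a *maximizing* (diversity-seeking) game, a move is *improving* if it strictly lowers the mover's share. In a *minimizing* (homophilic) game, it is improving if it strictly raises that share.

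An *improvement path* is a sequence of consecutive improving moves, and a PNE is a profile without improving moves. Reversing an improvement path of a maximizing game gives one of the corresponding minimizing game.

**The Entropy Potential.** Alimi et al. [1] show that $\Phi(\mathbf s)=\sum_a\ln\big(n_a!/\prod_tn_a^t!\big)$ satisfies
$$0\le\Phi\le n\ln q\qquad\text{and}\qquad\Phi(\mathbf s')-\Phi(\mathbf s)=\ln\frac{\sigma_i(\mathbf s)}{\sigma_i(\mathbf s')}\tag{1}$$
whenever $\mathbf s'$ arises from $\mathbf s$ by a move of player $i$.

**Tools.** Besides Farkas' lemma, we use three classical results.

- *Steinitz lemma* [10]. Finitely many vectors in $\mathbb R^d$ with maximum norm at most $C$ and sum zero can be ordered so that every partial sum has maximum norm at most $Cd$.
- *Markov brothers' inequality* (see [5]). If a real polynomial $P$ of degree at most $d$ satisfies $|P|\le C$ on an interval of length $\ell$, then $|P'|\le 2d^2C/\ell$ on that interval.
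- *Hoeffding's inequality* [12]. If $X$ is binomial with parameters $T$ and $1/2$, then $\Pr[|X-T/2|>x]\le2e^{-2x^2/T}$ for $x>0$.

## 3 The Nearly Cubic Lower Bound

Our main theorem is the following.

**Theorem 1.** *Let $n$ be sufficiently large and $2\le q\le n/2$. There is a maximizing Type-Composition Game with $n$ players, $q$ non-empty types and $O(\log^{48}n)$ actions, all available to every player, that has an improvement path of length*
$$\Omega\!\left(\frac{n^3}{\log^{163}n}\right).$$
*On this path, every mover has share $\frac12\pm O(1/\log n)$ before and after moving. The same holds for minimizing games.*

We first show that a long path exists unless a certain kind of additive potential, called a certificate, exists. We then show that every certificate obeys an approximate mean-value property. Random walks turn this property into upper bounds on the increase of a certificate over shorter and shorter intervals. Since a certificate must increase by at least $1$ over an interval of length about $1/n^2$, its total range must be about $n^2$.

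### 3.1 Certificates and Long Paths

We use two types, red (type 1) and blue (type 2), and let $e_1=(1,0)$ and $e_2=(0,1)$. A *composition* is a pair $v=(r,b)$ of integers with $r>b\ge1$, describing an action with $r$ red and $b$ blue players. Its *size* is $r+b$, and its *excess* is $z(v)=r/b-1>0$.

For a finite set $V$ of compositions, let $V_t=\{v\in V:v-e_t\in V\}$. A *template* is a triple $(t,v,v')$ with $v,v'\in V_t$. It stands for a player of type $t$ who leaves an action of composition $v$ and joins another action, which thereby gets composition $v'$. Its *effect* on the numbers of actions of each composition is
$$\chi=\mathbf 1_{v-e_t}-\mathbf 1_v+\mathbf 1_{v'}-\mathbf 1_{v'-e_t}\in\mathbb Z^V.$$
The template is *good* if $t=1$ and $z(v')<z(v)$, or if $t=2$ and $z(v')>z(v)$. Otherwise it is *bad*. Good templates are exactly those that describe improving moves of the maximizing game.

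For $\Lambda>0$, a *$\Lambda$-certificate* on $V$ is a function $f\colon V\to\mathbb R$ such that $\langle f,\chi\rangle\le-1$ for every good template and $\langle f,\chi\rangle\le\Lambda$ for every bad template.

**Lemma 1.** *Let $L,F,\Lambda$ be positive integers. Suppose that all compositions in $V$ have size at most $M$ and excess less than $1/(L+1)$, and that $V$ has no $\Lambda$-certificate. Then some maximizing game with two types, $O(|V|^2)$ unrestricted actions and at most $(2|V|+2)|V|M+(4L+6)F$ players has an improvement path of length at least $\Lambda F$. All shares on this path are $\frac12\pm O(1/L)$.*

*Proof.* By Farkas' lemma, there are non-negative weights on the templates such that the weighted effects sum to zero and the total good weight exceeds $\Lambda$ times the total bad weight. The data are integral, so we may take integer weights. This gives a multiset of $\pi$ templates with total effect zero, of which fewer than $\pi/\Lambda$ are bad.

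Effects have maximum norm at most $2$. Order the multiset by the Steinitz lemma and repeat this order periodically. Start with $2|V|+2$ actions of each composition in $V$. After any prefix, there are at least two actions of each composition, so the next template can always be executed on two distinct actions.

Cut $\Lambda F$ periods into $\pi$ consecutive segments of length $\Lambda F$. Together they contain fewer than $F\pi$ bad templates, so some segment contains fewer than $F$. We start the game in the state at the beginning of this segment.

It remains to replace the bad templates by improving moves. Add an action $a^+$ with $(L+3)F$ red and $LF$ blue players, and an action $a^-$ with these two numbers exchanged. Consider a bad template from action $x$ to action $y$.

- If it is red, move a red player from $x$ to $a^-$, and a red player from $a^+$ to $y$.
- If it is blue, move a blue player from $x$ to $a^+$, and a blue player from $a^-$ to $y$.

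The effect on $x$ and $y$ is that of the template. There are fewer than $F$ replacements. Hence, the red-to-blue ratio of $a^+$ stays in $[\frac{L+2}{L+1},\frac{L+3}{L}]$, and that of $a^-$ stays in $[\frac L{L+3},\frac{L+1}{L+2}]$. All ratios in $V$ lie strictly between these intervals, so all replacement moves are improving. The claim on the shares follows from the same bounds. ∎

### 3.2 A Mean-Value Property

Let $f$ be a $\Lambda$-certificate on a set $V$ with $V_1,V_2\ne\emptyset$. Define
$$g(v)=f(v)-f(v-e_1)\quad(v\in V_1),\qquad h(v)=f(v-e_2)-f(v)\quad(v\in V_2).$$
By the definition of a certificate, $z(v')<z(v)$ implies $g(v')\le g(v)-1$, and any two values of $g$ differ by at most $\Lambda$. Both statements also hold for $h$.

For $y>0$, let $G(y)=\max\{g(v):v\in V_1,\ z(v)\le y\}$, with $G(y)=\min g$ if this set is empty. Then, for $v\in V_1$,
$$y<z(v)\le y'\quad\Longrightarrow\quad G(y)\le g(v)\le G(y').\tag{2}$$
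Define $H$ from $h$ in the same way, so that the analogue of (2) holds. The function $S=G+H$ is non-decreasing, and any two of its values differ by at most $2\Lambda$.

**Lemma 2.** *Let $c\ge4$ be an even integer and let $0<8y\le\theta\le1$. There is a set of at most $24$ compositions, called the gadget for $(c,y,\theta)$, each of size at most $12c/y$ and excess at most $6y$, such that every certificate on a set containing the gadget satisfies*
$$S(e^{-\theta}y)\le\tfrac12S\big((1-\tfrac1c)y\big)+\tfrac12S\big((1+\tfrac1c)y\big)\le S(e^\theta y).$$

*Proof.* Put $\lambda=e^{\theta/2}\ge1+4y$ and
$$U_d(x)=G\big((1+\tfrac1d)x\big)+H\big((1-\tfrac1d)x\big).$$
We first show that, for an integer $d\in[2,c+1]$ and a real $x\in[y/3,2y]$, four compositions suffice to guarantee
$$S(x)\le U_d(\lambda x)\qquad\text{and}\qquad U_d(x)\le S(\lambda x).\tag{3}$$

Let $b=\lceil d/x\rceil-1$ and $v=(b+d,b)$. Since $d/x-2\le b-1<b<d/x$ and $x\le1/4$, we have
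$$x<\frac db<\frac d{b-1}\le\frac x{1-x}\le(1+2x)x\le\lambda x.$$
Take the compositions $v$, $v-e_1$, $v-e_2$ and $v-e_1-e_2$. Their excesses are $\frac db$, $\frac{d-1}b$, $\frac{d+1}{b-1}$ and $\frac d{b-1}$, all in $(0,6y]$. Their sizes are at most $3d/x\le12c/y$. By (2),
$$S(x)\le g(v)+h(v)\le S(\lambda x),\qquad U_d(x)\le g(v-e_2)+h(v-e_1)\le U_d(\lambda x).$$
Both middle terms equal $f(v-e_2)-f(v-e_1)$, which proves (3).

Now write $x_\pm=(1\pm\frac1c)x$. By definition,
$$U_{c+1}(x_+)=G\big((1+\tfrac2c)x\big)+H(x),\qquad U_{c-1}(x_-)=G(x)+H\big((1-\tfrac2c)x\big).$$
Hence, $U_{c+1}(x_+)+U_{c-1}(x_-)=S(x)+U_{c/2}(x)$ for every $x>0$. Together with (3), this gives
$$\begin{aligned}
S(y_+)+S(y_-)&\le S(\lambda y)+U_{c/2}(\lambda y)\le2S(\lambda^2y),\\
S(y_+)+S(y_-)&\ge S(y/\lambda)+U_{c/2}(y/\lambda)\ge2S(y/\lambda^2).
\end{aligned}$$
We used (3) for the six pairs $(c\pm1,y_\pm)$, $(c\pm1,y_\pm/\lambda)$, $(c/2,\lambda y)$ and $(c/2,y/\lambda^2)$, all of which are in the permitted range. ∎

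### 3.3 Certificates Have a Large Range

From now on, $L$ is a sufficiently large integer and $K=2^L$. All implied constants are absolute. For an interval $I=[\alpha,\beta]$, let
$$\mu(I)=S(e^\beta/K)-S(e^\alpha/K)\qquad\text{and}\qquad I^{+\rho}=[\alpha-\rho,\beta+\rho].$$
The function $\mu$ takes values in $[0,2\Lambda]$, is monotone under inclusion, and is additive on adjacent intervals.

We say that a collection of gadgets *enforces* an inequality if

- all its compositions have size $O(L^{17}K)$ and excess at most $L^{-2}$, and
- the inequality holds for every $\Lambda$ and every $\Lambda$-certificate on every set containing these gadgets.

In particular, the gadgets do not depend on the certificate. Our first bound gains a factor of about $K$.

**Lemma 3.** *There are $O(L^4)$ gadgets that enforce $\mu([-1,1])=O(\Lambda L^2/K)$.*

*Proof.* Let $\theta=L^{-2}$. Consider the random walk with $Y_0=e/K$ and $Y_{k+1}=e^\theta(1\pm\frac14)Y_k$, where the signs are independent and uniform. Let $\nu$ be the first $k$ such that $Y_k\le1/(eK)$, or $Y_k>\theta/16$, or $k=L^2$.

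Take the gadget for $(4,e^\theta Y,\theta)$ for every value $Y$ that the walk can take before time $\nu$. Since $Y_k$ has only $k+1$ possible values, these are at most $L^4$ gadgets. They satisfy $8e^\theta Y\le\theta$, and their compositions have size at most $48eK$ and excess at most $\theta$. By the left inequality of Lemma 2, $S(Y_{\min(k,\nu)})$ is a submartingale. Thus, $S(e/K)\le\mathbb E[S(Y_\nu)]$.

The process $e^{-k\theta}Y_k$ is a martingale and $\nu\theta\le1$. Therefore, $\mathbb E[Y_\nu]\le eY_0$, and
$$\Pr[Y_\nu>\theta/16]\le16e^2L^2/K.$$
With $\gamma=\frac12(\sqrt{3/4}+\sqrt{5/4})<1$, we also have $\mathbb E[\sqrt{Y_{L^2}}]=\sqrt{eY_0}\,\gamma^{L^2}$, and so
$$\Pr[Y_{L^2}>1/(eK)]\le e^{3/2}\gamma^{L^2}\le1/K.$$
Outside these two events, $Y_\nu\le1/(eK)$. Hence, $S(e/K)\le S(1/(eK))+2\Lambda\cdot O(L^2/K)$. ∎

To gain a second factor of about $K$, we show that $\mu$ is almost invariant under certain shifts. Let $\psi(s)=\ln\frac{s+1}{s-1}$.

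**Lemma 4.** *Let $c\in[L^{11},12L^{17}]$ be an even integer, let $I\subseteq[-\frac12,\frac12]$ be an interval, and let $\rho=48L^{10}/K$. For either sign, there are $O(L^{20})$ gadgets that enforce*
$$\mu(I)\le(1+L^{-4})\,\mu\big(I^{+\rho}\pm\psi(c)\big)+\Lambda/K^3.$$

*Proof.* Let $\theta=24/K$, $T=L^{10}$, $\varepsilon=L^{-4}$ and $\delta=\ln(1-\frac1c)$. Then $\rho=2T\theta$ and $\ln(1+\frac1c)=\delta+\psi(c)$. For an interval $J$, put
$$\bar\mu(J)=\tfrac12\mu(J+\delta)+\tfrac12\mu(J+\delta+\psi(c)).$$
Suppose that $J^{+\theta}\subseteq[-1,1]$. Apply Lemma 2 to $(c,e^\alpha/K,\theta)$ for each endpoint $\alpha$ of $J$ and of $J^{+\theta}$. Subtracting the resulting bounds shows that these four gadgets enforce
$$\mu(J)\le\bar\mu(J^{+\theta})\qquad\text{and}\qquad\bar\mu(J)\le\mu(J^{+\theta}).\tag{4}$$

For $k\in\mathbb Z$, let $p_k=\binom Tk2^{-T}$ and $m_k=\mu(I^{+T\theta}+T\delta+k\psi(c))$. Iterating each inequality of (4) for $T$ rounds gives
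$$\mu(I)\le\sum_kp_km_k\qquad\text{and}\qquad\sum_kp_{k\mp1}m_k\le\mu\big(I^{+2T\theta}\pm\psi(c)\big).\tag{5}$$
All intervals that occur lie in $[-1,1]$, because $T/c\le1/L$ and $T\theta=o(1)$. Since shifts commute, each round involves only $O(T)$ distinct intervals. So $O(T^2)$ gadgets suffice.

If $|k-T/2|\le\varepsilon T/8$, then
$$\frac{p_k}{p_{k\mp1}}\le\frac{T/2+\varepsilon T/8+1}{T/2-\varepsilon T/8}\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\le1+\varepsilon.$$
By Hoeffding's inequality, all other indices contribute at most $2\Lambda\cdot2e^{-L^2/32}\le\Lambda/K^3$ to the first sum in (5). Comparing the two sums proves the lemma. ∎

The shifts $\psi(c)$ are much longer than $1/K$. However, short signed sums of them reach every scale down to $1/K$. The proof starts with the pigeonhole argument of Bloch and Pólya [4].

**Lemma 5.** *For every $\eta\in[1/K,L^{-14}/2]$, there is a sum $\xi$ of at most $L^3$ terms $\pm\psi(c)$, with even integers $c\in[L^{11},12L^{17}]$, such that $(1-1/L)\eta\le\xi\le\eta$.*

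*Proof.* Let $D=L^3$ and $W=2L^{14}$. The $2^D$ sets $X\subseteq\{0,\dots,D-1\}$ have at most $(D^L+1)^L<2^D$ distinct vectors of power sums $(\sum_{k\in X}k^j)_{0\le j<L}$. Subtract the indicator vectors of two distinct sets with the same power sums. This gives $a_0,\dots,a_{D-1}\in\{-1,0,1\}$, not all zero, such that
$$\sum_ka_kP(k)=0\quad\text{for every polynomial $P$ of degree less than $L$.}\tag{6}$$
After shifting the indices and possibly changing all signs, we may assume $a_0=1$. Define
$$\Psi(s)=\sum_{k=0}^{D-1}a_k\,\psi(s+kW).$$

The series $\psi(s)=2\sum_{j\text{ odd}}s^{-j}/j$ shows that $\psi$ is analytic with $|\psi(s)|\le3/|s|$ for complex $|s|\ge2$, and that $\psi(s)\ge2/s$ for real $s\ge2$. We use the following consequence of Cauchy's estimate twice. If a function is analytic and bounded by $C$ on the closed disc of radius $s/2$ around $s>0$, then its Taylor polynomial of degree $d$ at $s$ approximates it within $C2^{-d}$ on $[s,5s/4]$.

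On the one hand,
$$\Psi(L^{11})\ge2L^{-11}-3D/W=L^{-11}/2>\eta.$$
On the other hand, let $s\ge4DW=8L^{17}$. Approximating $\psi$ by its Taylor polynomial of degree $L-1$ at $s$ and using (6), we get
$$|\Psi(s)|\le D\cdot\frac6s\cdot2^{1-L}<\frac1K\le\eta.$$
So there is a largest $s_0$ with $|\Psi(s_0)|=\eta$. It lies in $[L^{11},8L^{17}]$, and $|\Psi|\le\eta$ on $[s_0,\infty)$.

It remains to round $s_0$. On the disc of radius $s_0/2$ around $s_0$, we have $|\Psi|\le6D/s_0\le1$. Let $P$ be the Taylor polynomial of $\Psi$ of degree $2L$ at $s_0$. On $[s_0,5s_0/4]$, we have $|P-\Psi|\le K^{-2}$ and thus $|P|\le2\eta$. The Markov brothers' inequality gives $|P'|\le64L^2\eta/s_0$ there. For the even integer $s\in[s_0,s_0+2)$, it follows that
$$|\Psi(s)-\Psi(s_0)|\le128L^2\eta/s_0+K^{-2}\le\eta/L.$$
All numbers $s+kW$ with $0\le k<D$ are even and lie in $[L^{11},12L^{17}]$. Hence, $\xi=|\Psi(s)|$ is as required. ∎

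We now combine these lemmas. Shifting an interval by about its own length shows that doubling the interval almost doubles $\mu$, at the least.

**Lemma 6.** *There is a set $V$ of $O(L^{24})$ compositions, each of size $O(L^{17}K)$ and excess at most $L^{-2}$, such that every $\Lambda$-certificate on $V$ has $\Lambda=\Omega(K^2/L^{32})$.*

*Proof.* Let $w_j=(2+4/L)^jL^{15}/K$, and let $m$ be the least index with $w_m>L^{-15}$. Then $m\le L$ and $w_m\le1$. Moreover,
$$2^m\ge e^{-2}w_m/w_0\ge e^{-2}K/L^{30}.$$

Fix $j<m$. Lemma 5 with $\eta=(1+3/L)w_j$ gives a sum $\xi$ with
$$(1+1/L)w_j\le\xi\le(1+3/L)w_j.$$
Starting from $[0,w_j]$, apply Lemma 4 once for each term of $\xi$. The absolute values of the terms add up to at most $3L^{-8}$, and each end of the interval is extended by at most $48L^{13}/K\le w_j/L$ in total. Thus, all intervals stay in $[-\frac12,\frac12]$, and the last one is contained in $[w_j,w_{j+1}]$. Since $(1+L^{-4})^{L^3}\le1+2/L$, we see that $O(L^{23})$ gadgets enforce
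$$\mu([0,w_j])\le(1+2/L)\,\mu([w_j,w_{j+1}])+2L^3\Lambda/K^3.$$
Adding $\mu([0,w_j])$ to both sides and dividing by $2$ yields
$$\mu([0,w_j])\le\frac{1+2/L}2\,\mu([0,w_{j+1}])+L^3\Lambda/K^3.$$
Let $V$ contain these gadgets for all $j<m$, as well as those of Lemma 3. Then
$$\mu([0,w_0])\le e^22^{-m}\mu([-1,1])+L^4\Lambda/K^3=O(\Lambda L^{32}/K^2).\tag{7}$$

Finally, add $v=(2K,2K-2)$, $v'=(2K+1,2K-1)$, $v-e_1$ and $v'-e_1$ to $V$. We have $1/K<z(v')<z(v)\le e^{w_0}/K$. By (2) and the monotonicity of $H$,
$$\mu([0,w_0])\ge g(v)-g(v')\ge1.$$
Together with (7), this proves the lemma. ∎

*Proof of Theorem 1.* Take $V$ from Lemma 6. It has no $\Lambda$-certificate for some positive integer $\Lambda=\Theta(K^2/L^{32})$. The game from Lemma 1 then has $O(L^{48})$ actions and at most $CL^{65}2^L+(4L+6)F$ players, for an absolute constant $C$.

Choose the largest $L$ with $CL^{65}2^L\le n/4$, and let $F=\lfloor n/(16L+24)\rfloor$. Then $L=\Theta(\log n)$ and $K=\Theta(n/L^{65})$. The game has at most $n/2$ players and an improvement path of length at least
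$$\Lambda F=\Omega\!\left(\frac{n^2}{L^{130}\cdot L^{32}}\cdot\frac nL\right)=\Omega\!\left(\frac{n^3}{\log^{163}n}\right).$$
Place the remaining players on one additional action, including at least one player of each of the other $q-2$ types. The path does not use this action, so it is unaffected. For minimizing games, reverse the path. ∎

### 3.4 Computing Equilibria Faster

The algorithm of [1] spends $O(n|\mathcal A|)$ time searching for each move. This search can be avoided. A move can change $\Phi$ very little only if it involves heavily used actions, and such actions are easy to find by sampling players.

**Theorem 2.** *For every maximizing or minimizing Type-Composition Game, a randomized algorithm finds an exact PNE in expected time $O(n^3\Delta\log q)$ on a word RAM.*

*Proof.* Start from any profile. We maintain the counts $n_a$ and $n_a^t$. For each triple $(t,x,y)$, we also maintain a doubly linked list of the players of type $t$ on $x$ who may choose $y$. Non-zero counts and non-empty lists are stored in a hash table. Initialization takes expected time $O(n\Delta)$, and a move takes expected time $O(\Delta)$.

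In each round, draw players $i$ and $i'$ independently and uniformly, and toss a fair coin.

- On heads, player $i$ moves to a best response if this is improving.
- On tails, the first player in the list for $(t(i),s_i,s_{i'})$, if there is one, moves to $s_{i'}$ if this is improving.

After every $n$ rounds, test in expected time $O(n\Delta)$ whether the profile is a PNE, and stop if it is. A round thus takes expected amortized time $O(\Delta)$.

We bound the number of rounds by an additive drift argument [11]. Call the absolute change of $\Phi$ the *gain*. By (1), the total gain is at most $n\ln q$. Suppose that some player of type $t$ has an improving move from $x$ to $y$.

If $n_y=0$, this move gains $\ln(n_x/n_x^t)\ge1/n$. With probability $1/(2n)$, this player is drawn as $i$ and the coin shows heads. The best response then gains at least as much.

If $n_y\ge1$, the move gains $|\ln(X/X')|$, where $X=n_x^t(n_y+1)$ and $X'=(n_y^t+1)n_x$ are distinct positive integers. This is at least $\ln(1+1/X)\ge1/(2X)$. All players in the list for $(t,x,y)$ have the same gain, and this list is selected with probability $n_x^tn_y/(2n^2)\ge X/(4n^2)$.

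In both cases, the expected gain of the round is at least $1/(8n^2)$. Hence, in expectation, at most $8n^3\ln q$ rounds start outside a PNE. ∎

## 4 Applications

We now apply our results to the two games that motivated the model.

### 4.1 Bakers and Millers

In the *Bakers and Millers Game* [3, 14], players of two types choose locations. A player maximizes the number of other-type players at their location divided by the number of same-type players there. This ratio is $1/\sigma_i-1$. As observed in [1], the game is therefore a maximizing Type-Composition Game with $q=2$, also under location restrictions for both types. Theorems 1 and 2 give the following.

**Corollary 1.** *Even without location restrictions, there are Bakers and Millers Games with improvement paths of length $\Omega(n^3/\log^{163}n)$. With arbitrary restrictions for both types, a PNE can be found in expected time $O(n^3\Delta)$.*

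### 4.2 Resource Selection with Homophilic Agents

In the *Resource Selection Game with Homophilic Agents* [9], there are two types, and player $i$ maximizes $\min\{\sigma_i,\tau\}$ for a common tolerance $\tau\in[0,1]$. We consider the impact-aware version, in which players evaluate their share after the move. The bound $O(n^3)$ of [1] holds for every $\tau$. We show that the worst case changes at $\tau=1/2$, which is where the convergence proof of [9] stops.

**Theorem 3.** *Consider impact-aware Resource Selection Games with Homophilic Agents and two types.*

1. *For every fixed $\tau>1/2$, there are games with improvement paths of length $\Omega(n^3/\log^{163}n)$.*
2. *For $\tau\le1/2$ and arbitrary action sets, every improvement path has length at most $3n^2+n$.*

*Proof.* For the first claim, take the minimizing game of Theorem 1 with $q=2$. For large $n$, the shares of all movers are below $\tau$, so all moves remain improving.

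For the second claim, let $m_a$ be the larger and $k_a$ the smaller of the two type counts on action $a$. A player with an improving move from $x$ to $y$ has share less than $1/2$. So the move decreases $k_x$ by one and leaves $m_x$ unchanged. On $y$, it increases exactly one of $m_y$ and $k_y$ by one. Call the move *major* in the first case and *minor* in the second. Since $\sum_am_a\le n$, there are at most $n$ major moves.

Give action $a$ the *slots* $(a,1),\dots,(a,m_a)$. Slot $(a,j)$ has *value* $j/m_a$, and it is *occupied* if $j\le k_a$. There are at most $n$ slots. Let $Z$ be the number of pairs consisting of an occupied slot and an arbitrary slot of strictly larger value. Then $0\le Z\le n^2$.

A minor move changes no values. It vacates a slot of value $k_x/m_x$ and occupies one of value $(k_y+1)/m_y$. The latter is strictly larger because the move is improving. Hence, $Z$ decreases by at least one.

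A major move vacates a slot, which does not increase $Z$, and then increases $m_y$ by one. For any fixed $\zeta\in(0,1]$, the number of slots of $y$ with value above $\zeta$ is $m_y-\lfloor\zeta m_y\rfloor$, and it grows by at most one. The number of occupied slots of $y$ with value below $\zeta$ also grows by at most one. So each slot outside $y$ accounts for an increase of $Z$ by at most two. The number of pairs within $y$ grows by $k_y$. In total, $Z$ increases by at most $2n$.

Thus, there are at most $n^2+2n\cdot n$ minor moves. ∎

## 5 Conclusion

We have shown that the entropy potential captures the worst-case convergence time of Type-Composition Games up to polylogarithmic factors, already for two types. The proof obtains a long path by duality, from the fact that polylogarithmically many compositions force every additive potential with unit progress to have a nearly quadratic range of marginal values.

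The exact power of the logarithm remains open. So does the question of whether best responses, or a carefully chosen order of moves, give subcubic convergence. Our lower bound excludes neither this nor a subcubic algorithm for finding a PNE.
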